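# Tight Communication Bounds for the Distributed Experts Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, a coordinator follows one of $n$ experts on each of $T$ days, and an expert's cost is the $\ell_p$ norm of local costs held by $s$ servers. We determine, up to polylogarithmic factors, the communication needed to achieve average regret $R$. We do so for every $p\in[1,\infty]$, in both the message-passing and broadcast models, against both oblivious and strong adaptive adversaries. Our protocols improve on those of Jia et al. (2024) and of Woodruff and Zhou (2026), and our lower bounds assume nothing about server memory. In particular, when costs are summed and the adversary is oblivious, optimal regret needs only $\tilde O(s(n+\sqrt T))$ bits in total. The best earlier bound was $\tilde O((n+s)T)$.

## 1 Introduction

In prediction with expert advice, a learner picks one of $n$ experts on each of $T$ days and competes with the best fixed expert. The Exponential Weights Algorithm (EWA) attains the optimal average regret $O(\sqrt{\log n/T})$ when it sees all costs. Jia et al. (2024) asked how much communication is needed when each cost is spread over $s$ servers and must be aggregated by a sum, a maximum, or an $\ell_p$ norm.

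They gave protocols for sums in the message-passing model and for other norms in the broadcast model. They also proved a lower bound for servers with very little memory. Woodruff and Zhou (2026) later gave message-passing protocols for $\ell_p$ norms, with an extra factor $s^{1-2/p}$ when $p>2$. These results leave open whether that factor is necessary, and what happens when servers can remember their inputs.

We settle both questions. Throughout, let

$$
\kappa=\begin{cases}\min\{s,R^{-p}\}^{1-2/p}&\text{in the message-passing model with }p>2,\\ 1&\text{otherwise.}\end{cases}
$$

For the maximum ($p=\infty$), the first expression equals $s$.

**Table 1: Our matching upper and lower bounds, up to polylogarithmic factors.**

| Aggregation | Model | Strong adversary | Oblivious adversary |
|---|---|---|---|
| sum ($p=1$) | either | $(n+s)/R^2$ | $n\min\{s,R^{-2}\}+s/R$ |
| $1<p\le2$ | either | $(n+s)/R^2$ | $n/R^2+s/R$ |
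| $2<p\le\infty$ | broadcast | $(n+s)/R^2$ | $n/R^2+s/R$ |
| $2<p\le\infty$ | message-passing | $(n\kappa+s)/R^2$ | $n\kappa/R^2+s/R$ |

**Table 2: Earlier bounds.**

| Reference | Setting | Bound |
|---|---|---|
| Jia et al. | sum; broadcast with $p>2$ | $\tilde O(n/R^2+Ts)$ |
| Jia et al. | broadcast, $1+\varepsilon<p\le2$ | $\tilde O(n/R^{1+1/\varepsilon}+Ts)$ |
| Woodruff and Zhou | local costs at most $s^{-1/p}$, expected regret | $\tilde O((n+s)\max\{1,s^{1-2/p}\}/R^2)$ |
| Jia et al. | server memory $O(n/(sTR^2)+1)$ | $\Omega(n/R^2)$ |
| Jia et al. | maximum, message-passing | $\Omega(ns)$ |

**Theorem 1.1.** *Fix $p\in[1,\infty]$. There are constants $c_1,c_2,\delta_0>0$ with the following property. Let $n,s\ge2$, let $1/\mathrm{poly}(nsT)\le\delta\le\delta_0$, and let $c_1\sqrt{\ln(n/\delta)/T}\le R\le c_2$. The least communication that achieves regret $R$ with probability $1-\delta$ is given by Table 1, up to a factor $\mathrm{polylog}(nsT)$.*

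The theorem has three consequences.

1. The memory assumption in the $\Omega(n/R^2)$ bound can be removed whenever $p>1$ or the adversary is strong. For sums against an oblivious adversary, the bound is false without it.
2. The factor $s^{1-2/p}$ on the $n/R^2$ term is necessary when $R\lesssim s^{-1/p}$. For larger $R$, the correct term is $n/R^p$.
3. Against an oblivious adversary, the term $s/R^2$ improves to $s/R$.

## 2 Related Work

**Distributed learning with expert advice.** We use the model of Jia et al. (2024), and we reuse their broadcast estimator for $p>2$. Appendix C compares our results with Woodruff and Zhou (2026). Kanade et al. (2012) study costs that arrive at one server per day and prove an $\Omega(1/R^2)$ bound for two experts against adaptive adversaries. They also use negative regret earned inside a block of days to pay for stale decisions. Our oblivious protocols build on that idea.

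**Online learning with limited access.** Sampling days comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Against oblivious adversaries, $\tilde O(1/R)$ switches between experts suffice (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). We use the mix loss of Vovk (1990). Saad and Blanchard (2022) obtain constant regret for exp-concave losses by combining two sampled experts, which is similar in spirit to our routine PAIR.

**Distributed estimation.** Our telescoping estimator is a randomized multilevel Monte Carlo estimator (Giles, 2008; Rhee and Glynn, 2015). Woodruff, Xie and Zhou (2026) apply such telescoping to a different problem, estimating the norm of a sum of vectors. Our protocol for sums uses CountSketch (Charikar et al., 2002).

**Communication lower bounds.** Our oblivious bound for sums uses the hidden-coordinate instance of Shamir (2014), Braverman et al. (2016) and Srinivas et al. (2022). For $p>1$, we extend the correlation inequality of Hadar et al. (2019), which builds on Liu et al. (2017), to correlations hidden in a disjointness instance. The proof uses ideas of Bar-Yossef et al. (2004) and the conditioning of Barak et al. (2010). The hard distribution is related to those for message-passing disjointness (Braverman et al., 2013) and distinct elements (Woodruff and Zhang, 2014).

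## 3 Preliminaries and Notation

Constants may depend on $p$, and $\tilde O$ hides powers of $\log(nsT/\delta)$. We assume $n,s\ge2$ and $\delta<1/2$.

### 3.1 Distributed Experts Problem

On day $t$, server $j$ receives a cost $l_{i,j}^t\ge0$ for every expert $i$. The cost of expert $i$ is $l_i^t=\|(l_{i,j}^t)_{j\in[s]}\|_p$, which is promised to lie in $[0,1]$. Write $L_i=\sum_tl_i^t$. If the coordinator follows $i_1,\dots,i_T$, its regret is

$$
\mathrm{Reg}=\frac1T\Big(\sum_tl_{i_t}^t-\min_iL_i\Big).
$$

Each day has four steps. The coordinator commits to a distribution $\pi^t$, the costs are set, $i_t$ is drawn from $\pi^t$, and the parties communicate. A *strong* adversary sees $\pi^1,\dots,\pi^t$ before setting the costs of day $t$. An *oblivious* adversary fixes all costs in advance.

**Message-passing model.** A server speaks only when the coordinator contacts it, and nobody else sees the exchange.

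**Broadcast model.** The coordinator still chooses who speaks, but everyone sees every message.

Messages are self-delimiting, and each contact begins with the number of the day. This stamp changes communication by at most a factor $O(\log T)$. The *communication* of a protocol is its expected number of bits against the worst adversary. Public coins are allowed, and memory is unrestricted unless stated otherwise.

Jia et al. obtain an additional $\Omega(Ts)$ term by requiring the coordinator to learn about its own cost every day. Like Woodruff and Zhou, we do not require this. It can be added to any of our protocols for $\tilde O(Ts)$ bits.

## 4 Proposed Algorithms

### 4.1 Overview

We give three protocols. DEWA-T runs EWA on telescoping cost estimates and handles strong adversaries. DEWA-E groups days into epochs, so that servers are contacted less often. DEWA-N handles sums by earning negative regret whenever the experts are expensive to track.

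All three first round local costs down to multiples of $1/(sT)$, which changes the regret by at most $1/T$. Assume $\sqrt{\ln(n/\delta)/T}\le R\le1/8$, and set

$$
v=\frac{R^2T}{\ln(n/\delta)}\ge1,\qquad \eta=\frac Rv,\qquad w=\Big\lfloor\frac1{8\eta}\Big\rfloor,\qquad K=\Big\lceil\frac Tw\Big\rceil .
$$

Then

$$
K=O(\ln(n/\delta)/R),\qquad K=O(RT),\qquad w\ln(n/\delta)\le RT. \tag{1}
$$

An *epoch* is a block of $w$ days. We pad the last epoch with zero costs. Let $x^k\in[0,1]^n$ be the average cost vector in epoch $k$.

### 4.2 DEWA-T

For finite $p$, let $\bar p=\max\{p,2\}$ and $h^*=\lceil\log_2(1/R)\rceil$. For $0\le h\le h^*$, let

$$
\lambda_h=2^{h\bar p},\qquad q_h=\min\{1,(h^*+1)4^{-h}/v\}.
$$

**Algorithm 1: DEWA-T on day $t$.**

1. Commit to $\pi^t(i)\propto\exp(-\eta\sum_{t'<t}\hat l_i^{t'})$.
2. Each server independently rounds each number $\lambda_h(l_{i,j}^t)^p$ to an adjacent integer $N_{i,j,h}$, preserving its expectation. Define $Y_{i,h}=\min\{1,\sum_jN_{i,j,h}/\lambda_h\}^{1/p}$ and $Y_{i,-1}=0$.
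3. The coordinator draws independent $\xi_h\sim\mathrm{Bernoulli}(q_h)$. If $\xi_h=1$, it asks all servers to report their nonzero integers at levels $h$ and $h-1$.
4. Set $\tilde l_i^t=\sum_h\xi_h(Y_{i,h}-Y_{i,h-1})/q_h$.
5. Obtain $\hat l_i^t$ by clipping $\tilde l_i^t$ to $[-1/\eta,1/\eta]$.

Steps 2–4 are replaced in two cases. In both, the day is sampled with probability $1/v$, and $\tilde l^t=0$ on unsampled days.

- **Message-passing, $p=\infty$.** On a sampled day the servers report all costs, and $\tilde l_i^t=vl_i^t$.
- **Broadcast, $p>2$.** On a sampled day we follow Jia et al. Server $j$ draws a standard exponential $E_j$ and rounds $l_{i,j}^tE_j^{-1/p}$ down to a multiple of $1/T$. The servers speak in random order and report only values that exceed the current maximum for that expert. If $M_i$ is the final maximum, set $\tilde l_i^t=vM_i/\Gamma(1-1/p)$.

**Lemma 4.1.** *Given the past and the day's costs, $|\mathbb E\tilde l_i^t-l_i^t|\le2R$ and $\mathbb E(\tilde l_i^t)^2=O(v)$. In expectation, a day uses $\tilde O(n\kappa/v)$ bits for reports and $\tilde O(s/v)$ bits for opening contacts.*

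### 4.3 DEWA-E

The following routine plays a whole epoch while contacting each server once. It bets that the better of two experts on a random day will stay better.

**Algorithm 2: PAIR$(\pi)$, on days $1,\dots,w$ of an epoch.**

1. Independently draw $a,b\sim\pi$ and a uniform day $\tau\in[w]$.
2. At the end of day $\tau$, learn $g_\tau=l_b^\tau-l_a^\tau$ from the servers.
3. On day $t$, follow $a$ with probability $\frac12+\frac12g_\tau(\frac w{w+1})^{t-\tau}\mathbf 1[t>\tau]$. Otherwise follow $b$.

Define
$$
c(\pi,x)=\langle\pi,x\rangle-\tfrac18\operatorname{Var}_{i\sim\pi}(x_i).
$$

**Lemma 4.2.** *Fix the cost sequence. Suppose epoch $k$ is played by PAIR$(\pi^k)$, where $\pi^k$ is determined before the epoch. With probability $1-\delta$, the total cost is at most*
$$
w\sum_kc(\pi^k,x^k)+K+8w\ln(1/\delta).
$$

DEWA-E uses the daily estimates of DEWA-T, with the sampled days and levels chosen by public coins. Servers hold their reports until the end of the epoch, when each is contacted once. In the broadcast variant, one random order serves all sampled days of the epoch. Epoch $k$ is played by PAIR$(\pi^k)$, where $\pi^k(i)\propto\exp(-\eta\sum\hat l_i^t)$ and the sum is over the days of earlier epochs.

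### 4.4 DEWA-N

For sums, the coordinator can learn one expert's exact cumulative cost with $\tilde O(s)$ bits. Rough estimates of all cumulative costs therefore let it sample exactly from exponential weights, by rejection. These estimates are cheap to maintain unless the weights move a lot. We choose the played distribution so that such movement earns negative regret. Once enough has been earned, the protocol can afford to restart at half the precision.

Let $\Lambda$ be the least power of two that is at least $16\ln(30n)$, and set

$$
\zeta=\frac1{3nK},\qquad \epsilon=\frac1{2+2\ln(1/\zeta)},\qquad H=\lceil\log_2(32\Lambda K)\rceil,\qquad V^*=16H^2\ln(en).
$$

The protocol runs in *phases*, with parameter $B=16,32,64,\dots$. Within a phase, number the epochs from 1, and let $X^k=x^1+\dots+x^k$ and $X^0=0$. For $0\le r<H$, let $\eta_r=1/(2^rB)$. Put $\gamma_r=2^{-r}/H$ for $r\ge1$ and $\gamma_0=1-\sum_{r\ge1}\gamma_r$.

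A *dyadic interval* has the form $(a2^h,(a+1)2^h]$ for integers $a,h\ge0$. Every interval of epochs splits into at most $2H$ dyadic intervals. The routine RECOVER (Lemma A.1) estimates every coordinate of a distributed sum to a given additive accuracy.

**Algorithm 3: One phase of DEWA-N.** Initialize $\hat X^0=0$ and $\hat m^0=0$. Give each expert an anchor $u_i=0$ and a scale $\sigma_i=B$. For $k=1,2,\dots$:

1. **Play.** Run PAIR$(\pi^k)$ with $\pi^k=\sum_{0\le r,h<H}\frac{\gamma_r}H\pi_{r,h}^k$, where
$$
\pi^k_{r,h}(i)\ \propto\ \frac{\exp(-2\eta_r(X_i^{k-1}-\hat m^{k-1}))}{\exp(-\eta_r(X_i^u-\hat m^u))+\zeta},\qquad u=2^h\Big\lfloor\frac{k-1}{2^h}\Big\rfloor. \tag{2}
$$
The two samples are drawn by rejection (Lemma B.2).
2. **Sketch.** For each dyadic interval $(u,k]$ and each scale value $\sigma$ in use, run RECOVER on $(X_i^k-X_i^u)_{i:\sigma_i=\sigma}$ with accuracy $\epsilon\sigma/(8H\Lambda)$.
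3. **Estimate.** Let $\hat X_i^k$ be $X_i^{u_i}$ plus the recovered increments over at most $2H$ dyadic intervals that partition $(u_i,k]$. Put $\hat m^k=\min_i\hat X_i^k$ and $\hat d_i^k=B+\hat X_i^k-\hat m^k$.
4. **Refresh.** For each $i$ with $\hat d_i^k\notin[\sigma_i/\Lambda,\Lambda\sigma_i]$, learn $X_i^k$ exactly and set $u_i=k$. Reset $\sigma_i$ to the largest power of two that is at most $\hat d_i^k$, and tell all servers.
5. **Restart.** End the phase if steps 2–4 have used more than $Qs(k+nV^*)$ bits in this phase, where $Q$ is the factor in Lemma 4.3.

To measure movement, let $\mu_r^k(i)\propto\exp(-\eta_rX_i^k)$, and define

$$
V^k=\sum_{r<H}\ \sum_{\text{dyadic }(u,u']\subseteq(0,k]}\big\|\sqrt{\mu_r^{u'}}-\sqrt{\mu_r^u}\big\|_2^2,\qquad d_i^k=B+X_i^k-\min_{i'}X_{i'}^k .
$$

**Lemma 4.3.** *There is a fixed $Q=\mathrm{polylog}(nsT/\delta)$ such that, as long as all calls to RECOVER succeed:*

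- *$|\hat X_i^k-X_i^k|\le\epsilon d_i^k$ for all $i$ and $k$;*
- *steps 2–4 use at most $Qs(k+nV^k)$ bits in the first $k$ epochs of a phase.*

## 5 Formal Guarantees

Theorem 1.1 follows from the five theorems below, after rescaling $R$ and $\delta$ by constants. For sums against an oblivious adversary, we use the cheaper of DEWA-E and DEWA-N. The proofs are in Appendix B.

### 5.1 Upper Bound

These results hold in both communication models, for $\sqrt{\ln(n/\delta)/T}\le R\le1/8$.

**Theorem 5.1.** *For every $p\in[1,\infty]$, DEWA-T has regret $O(R)$ with probability $1-O(\delta)$ against a strong adversary. Its communication is $\tilde O((n\kappa+s)/R^2)$. It uses only private coins, and the servers store nothing between days.*

**Theorem 5.2.** *For every $p\in[1,\infty]$, DEWA-E has regret $O(R)$ with probability $1-O(\delta)$ against an oblivious adversary. Its communication is $\tilde O(n\kappa/R^2+s/R)$.*

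**Theorem 5.3.** *For $p=1$, DEWA-N has regret $O(R)$ with probability $1-O(\delta)$ against an oblivious adversary. Its communication is $\tilde O(ns+s/R)$.*

### 5.2 Lower Bound

Say that a protocol *achieves $(R,\delta)$* if it guarantees either $\mathbb E[\mathrm{Reg}]\le R$ or $\Pr[\mathrm{Reg}>R]\le\delta$. The following bounds allow unlimited memory and public coins.

**Theorem 5.4.** *Fix $p$ and $\delta<1/2$. Let $T^{-1/2}\le R\le c_2$, where $c_2=c_2(p,\delta)>0$ is small enough. A protocol that achieves $(R,\delta)$ against oblivious adversaries has communication*

- *(a) $\Omega(s/R)$ for every $p$;*
- *(b) $\Omega(n\kappa/R^2)$ if $p>1$;*
- *(c) $\Omega(n\min\{1+s/\log n,\ R^{-2}\})$ if $p=1$.*

**Theorem 5.5.** *There is an absolute constant $\delta_0>0$ such that, for every $p$ and $T^{-1/2}\le R\le1/64$, a protocol that achieves $(R,\delta_0)$ against strong adversaries has communication $\Omega((n+s)/R^2)$ in either model.*

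## A Preliminaries

### A.1 Standard Inequalities

Entropy $\mathbb H$, mutual information $I$ and KL divergence $D$ are measured in nats. Since $e^y\le1+y+y^2$ on $[-1,1]$,

$$
\ln\mathbb Ee^Y\le\mathbb EY+\mathbb EY^2\qquad\text{if }|Y|\le1. \tag{3}
$$

The *mix loss* is $\mathrm{mix}_\lambda(\pi,x)=-\frac1\lambda\ln\sum_i\pi(i)e^{-\lambda x_i}$. For $x\in[0,1]^n$ and $0<\lambda\le1$, inequality (3) gives

$$
\mathrm{mix}_\lambda(\pi,x)\ge\langle\pi,x\rangle-\lambda\operatorname{Var}_{i\sim\pi}(x_i). \tag{4}
$$

In particular, $c(\pi,x)\le\mathrm{mix}_\lambda(\pi,x)$ for $\lambda\le1/8$. Variance is concave in $\pi$, so $c$ is convex in $\pi$.

Write $\mathrm{hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2$ and $D_2(\mu\|\nu)=\ln\sum_i\mu(i)^2/\nu(i)$. Then

$$
\mathrm{hel}(\mu,\nu)\le D(\mu\|\nu)\le D_2(\mu\|\nu)\le\ln\max_i\frac{\mu(i)}{\nu(i)}. \tag{5}
$$

If $\sigma$ is a vector of independent uniform signs, Pinsker's inequality and subadditivity of entropy give

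$$
\mathbb E\big\|\mathbb E[\sigma\mid Y]\big\|_2^2\le2I(\sigma;Y). \tag{6}
$$

When all coins are fixed, the complete transcripts of a protocol form a prefix-free set. The entropy of the transcript is therefore at most its expected length.

### A.2 Recovering a Distributed Sum

**Lemma A.1 (RECOVER).** *Suppose the servers hold summands of $y\in\mathbb R^A$, where $A\subseteq[n]$, with $O(\log(nsT))$-bit fixed-point entries. For an accuracy $\Delta>0$, put*
$$
U=\min_{z\in\mathbb R}\sum_{i\in A}\min\{1,(y_i-z)^2/\Delta^2\}.
$$
*There is a public-coin protocol that does not know $U$ and that, with probability $1-\delta'$, estimates every $y_i$ to within $\Delta$ using $s(1+U)\,\mathrm{polylog}(nsT/\delta')$ bits.*

*Proof.* Rescale so that $\Delta=1$, and take $J=O(\log(n/\delta'))$ large enough. The sampling claims below hold together with probability $1-\delta'$, by Hoeffding's inequality and a union bound.

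Learn $J$ random coordinates exactly, and let $z'$ be their median. At least a quarter of all coordinates lie weakly on each side of $z'$. For an optimal $z$, at least a quarter therefore satisfy $|y_i-z|\ge|z'-z|$. Hence
$$
\sum_i\min\{1,(y_i-z')^2\}\le2U+2|A|\min\{1,(z-z')^2\}\le10U.
$$

For $b=1,2,4,\dots$, collect $J$ independent CountSketch rows of $y-z'\mathbf 1$, each with $b$ buckets. A row assigns every coordinate an independent random bucket and sign, and records the signed sum in each bucket. By linearity, the coordinator can compute it from the servers' rows. Each row yields an estimate of each $y_i$ whose error is symmetric about zero. Stop when, for every $i$, some interval of length 1 contains more than two thirds of the estimates. Output a point of that interval.

By symmetry, at least a third of the estimates lie weakly on each side of $y_i$. The interval therefore contains $y_i$, and the output is accurate.

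Now suppose $b\ge500U$. Coordinate $i$ collides with a coordinate of $y-z'\mathbf 1$ of magnitude above 1 with probability at most $10U/b$. The other coordinates contribute variance at most $10U/b$. So a row has error above $1/2$ with probability at most $50U/b\le1/10$, and the protocol stops. Thus it ends with $b=O(1+U)$. ∎

DEWA-N makes at most $KH^2$ calls. It uses fresh coins and $\delta'=\delta/(KH^2)$ for each.

## B Proofs

### B.1 Lemma 4.1

Drop the indices $i$ and $t$. The sum $N_h=\sum_jN_{j,h}$ has mean $\lambda_hl^p$ and variance at most $\lambda_hl^p$. If $l=0$, then $Y_h=0$. Otherwise,

$$
\mathbb E\big(Y_h^{p/2}-l^{p/2}\big)^2\le\frac{\mathbb E(N_h/\lambda_h-l^p)^2}{l^p}\le\frac1{\lambda_h}.
$$

For $a,b\in[0,1]$ we have $|a^{2/p}-b^{2/p}|\le2|a-b|^{2/\bar p}$. By Jensen's inequality,
$$
\mathbb E(Y_h-l)^2\le4\lambda_h^{-2/\bar p}=4\cdot4^{-h}.
$$
Since $\mathbb E\tilde l=\mathbb EY_{h^*}$, the bias is at most $2R$. We also get $\mathbb E(Y_h-Y_{h-1})^2\le36\cdot4^{-h}$. The $\xi_h$ are independent, so

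$$
\mathbb E\tilde l^2\le\mathbb EY_{h^*}^2+36\sum_h\frac{4^{-h}}{q_h}\le1+36\sum_h\Big(4^{-h}+\frac v{h^*+1}\Big)=O(v).
$$

Contacts cost $\tilde O(s\sum_hq_h)=\tilde O(s/v)$ bits. At level $h$, an expert has at most $\min\{s,\lambda_h\}$ nonzero integers in expectation, and each takes $\tilde O(1)$ bits. Moreover,
$$
4^{-h}\min\{s,\lambda_h\}\le\min\{s,\lambda_h\}^{1-2/\bar p}=O(\kappa).
$$
So reports cost $\tilde O(n\kappa/v)$ bits.

The message-passing case $p=\infty$ is immediate. In the broadcast case, $\max_jl_jE_j^{-1/p}$ has the law of $lE^{-1/p}$ for a standard exponential $E$. Its mean is $l\,\Gamma(1-1/p)$ and its second moment is $l^2\,\Gamma(1-2/p)=O(1)$. Rounding adds bias at most $1/T$. A random order produces at most $1+\ln s$ successive maxima per expert in expectation. ∎

### B.2 Lemma 4.2

Consider one epoch, with distribution $\pi$ and average cost vector $x$. Fix $a$ and $b$, and put

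$$
g_t=l_b^t-l_a^t,\qquad S_\tau=\sum_{\tau<t\le w}\Big(\frac w{w+1}\Big)^{t-\tau}g_t\quad(0\le\tau\le w).
$$

Given $a,b,\tau$, the expected cost of the epoch is $\bar C=w(x_a+x_b)/2-G$, where $G=g_\tau S_\tau/2$.

We have $(1+1/w)S_{\tau-1}=g_\tau+S_\tau$ and $S_w=0$. Let $A=(1+1/w)S_0$ and $\bar S=\frac1w\sum_{\tau=1}^wS_\tau^2$. Summing the recursion, and then summing its square, gives

$$
w(x_b-x_a)=A+\frac1w\sum_{\tau=1}^wS_\tau,\qquad 2\sum_{\tau=1}^wg_\tau S_\tau\ge A^2+2\bar S-w.
$$

The first identity implies $w^2(x_b-x_a)^2\le2A^2+2\bar S$. Also $\mathbb E_\tau G^2\le\bar S/4$. Therefore

$$
\mathbb E_\tau G\ge\frac{w(x_b-x_a)^2}8+\frac{\mathbb E_\tau G^2}w-\frac14.
$$

Now average over $a$ and $b$. Let $\xi=\bar C/w-\langle\pi,x\rangle\in[-1,1]$ and $V=\operatorname{Var}_{i\sim\pi}(x_i)$. Then

$$
\mathbb E\xi\le-\frac V4-\frac{\mathbb EG^2}{w^2}+\frac1{4w},\qquad \mathbb E\xi^2\le V+\frac{2\mathbb EG^2}{w^2}.
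$$

By (3), $8\ln\mathbb Ee^{\xi/8}\le-V/8+1/(4w)$.

Let $C$ be the realized cost of the epoch. Given $a,b,\tau$, Hoeffding's lemma gives $8w\ln\mathbb Ee^{(C-\bar C)/(8w)}\le1/64$. Combining the two bounds,

$$
\mathbb E\exp\Big(\frac{C-w\,c(\pi,x)-1}{8w}\Big)\le1.
$$

The running product of these exponentials over the epochs is a supermartingale. Markov's inequality completes the proof. ∎

### B.3 Theorems 5.1 and 5.2

Clipping changes the mean of an estimate by at most $\eta\,\mathbb E\tilde l^2=O(R)$. By (3) and Lemma 4.1, there is $\beta=O(R)$ such that, given the past and the day's costs,

$$
\ln\mathbb Ee^{\pm\eta\hat l_i^t}\le\pm\eta l_i^t+\eta\beta. \tag{7}
$$

We treat both protocols as running in blocks of length $z$, with $z=1$ for DEWA-T and $z=w$ for DEWA-E. In DEWA-E the costs are fixed and the estimates of different days are independent, so (7) adds over a block.

Let $x^k$ be the average cost vector of block $k$. Let $\hat L_i^k$ be the cumulative estimate after that block, and let $W_k=\sum_ie^{-\eta\hat L_i^k}$. By (7), the processes

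$$
W_k\exp\Big(\eta z\sum_{k'\le k}\big(\mathrm{mix}_{\eta z}(\pi^{k'},x^{k'})-\beta\big)\Big)
\quad\text{and}\quad
\exp\Big(\eta\hat L_i^k-\eta z\sum_{k'\le k}(x_i^{k'}+\beta)\Big)
$$

are supermartingales, starting at $n$ and at 1 respectively. With probability $1-2\delta$, all $n+1$ of them end at most $n/\delta$. Since $W_k\ge e^{-\eta\hat L_i^k}$ for every $i$, on this event

$$
z\sum_k\mathrm{mix}_{\eta z}(\pi^k,x^k)\le\min_iL_i+4\beta T+\frac{2\ln(n/\delta)}\eta=\min_iL_i+O(RT). \tag{8}
$$

**DEWA-T.** By (4), $\langle\pi^t,l^t\rangle\le\mathrm{mix}_\eta(\pi^t,l^t)+R$. By Azuma's inequality, the realized cost exceeds $\sum_t\langle\pi^t,l^t\rangle$ by at most $O(\sqrt{T\ln(1/\delta)})=O(RT)$ with probability $1-\delta$. Together with (8), this bounds the regret. The communication bound follows from Lemma 4.1, since $T/v=\ln(n/\delta)/R^2$.

**DEWA-E.** Since $\eta w\le1/8$, the regret bound follows from Lemma 4.2, (4), (8) and (1). Reports cost $\tilde O(n\kappa/R^2)$ bits. Contacts and PAIR cost $\tilde O(sK)=\tilde O(s/R)$ bits. ∎

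### B.4 Lemma 4.3

Write $m^k=\min_iX_i^k$. We use two immediate bounds:

$$
\frac1n e^{-\eta_rd_i^k}\le\mu_r^k(i)\le e^{1-\eta_rd_i^k}. \tag{9}
$$

**Accuracy.** We use induction on $k$; the case $k=0$ is trivial. Since $\epsilon\le1/4$, the claimed accuracy at time $k$ implies

$$
|\hat m^k-m^k|\le\epsilon B,\qquad \hat d_i^k/2\le d_i^k\le2\hat d_i^k. \tag{10}
$$

After step 4 of epoch $k-1$, we have $\hat d_i^{k-1}\in[\sigma_i/\Lambda,\Lambda\sigma_i]$. Also $d_i\ge16$, and $d_i$ changes by at most 1 per epoch. So during steps 2 and 3 of epoch $k$,

$$
\sigma_i/(4\Lambda)\le d_i^k\le4\Lambda\sigma_i. \tag{11}
$$

Every increment used for $\hat X_i^k$ was recovered after the last refresh of $i$, and hence at its current scale. The total error is at most $2H\cdot\epsilon\sigma_i/(8H\Lambda)\le\epsilon d_i^k$.

**Cost of sketches.** Consider the call for $(u,k]$ and $\sigma$. Choose $r$ with $\eta_r=1/(4\Lambda\sigma)$. Such an $r<H$ exists because $B\le\sigma\le2(B+K)$. By (9) and (11), every expert in the call has $\mu_r^k(i)\ge1/(en)$.

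There is a number $z$, the same for all $i$, such that $\mu_r^u(i)/\mu_r^k(i)=e^{y_i}$ with $y_i=\eta_r(X_i^k-X_i^u-z)$. Since $(e^{y/2}-1)^2\ge\min\{1,y^2\}/7$ for all real $y$,

$$
\sum_{i:\sigma_i=\sigma}\min\{1,y_i^2\}\le7en\,\mathrm{hel}(\mu_r^u,\mu_r^k).
$$

The accuracy $\Delta$ of the call satisfies $\eta_r\Delta=\epsilon/(32H\Lambda^2)$. So the quantity $U$ in Lemma A.1 is $\tilde O(n\,\mathrm{hel}(\mu_r^u,\mu_r^k))$. Different calls correspond to different terms of $V^k$, and there are at most $H^2$ calls per epoch. Their total cost is $\tilde O(s(k+nV^k))$.

**Cost of refreshes.** Suppose $i$ is refreshed at time $u'$, with previous anchor $u$ and scale $\sigma$. By (10), $d_i^u\in[\sigma/2,4\sigma]$, while $d_i^{u'}<2\sigma/\Lambda$ or $d_i^{u'}>\Lambda\sigma/2$. The two values thus differ by a factor of at least $\Lambda/8$.

Let $d$ be the smaller value, and choose $r<H$ with $d\le1/\eta_r<2d$. By (9), one of $\mu_r^u(i)$ and $\mu_r^{u'}(i)$ is at least $1/(en)$. The other is at most $e^{1-\Lambda/16}\le1/(4en)$. Hence

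$$
\Big(\sqrt{\mu_r^{u'}(i)}-\sqrt{\mu_r^u(i)}\Big)^2\ge\frac1{4en}.
$$

Split $(u,u']$ into at most $2H$ dyadic intervals. By Cauchy–Schwarz, coordinate $i$ contributes at least $1/(8enH)$ to $V^k$ on these intervals. Different refreshes of $i$ use disjoint intervals. So there are at most $8enHV^k$ refreshes in all, and each costs $\tilde O(s)$ bits. ∎

### B.5 Theorem 5.3

All calls to RECOVER succeed with probability $1-\delta$. The next two lemmas apply up to the first failure.

**Lemma B.1.** *In the first $k$ epochs of a phase,*
$$
\sum_{k'\le k}c(\pi^{k'},x^{k'})\le\min_iX_i^k+2B\ln(en)-\frac B{4H^2}V^k.
$$

*Proof.* Fix $r$ and $h$. Write $\mu^t=\mu_r^t$ and $W_t=\sum_ie^{-\eta_rX_i^t}$. Partition $(0,k]$ into consecutive intervals of length $2^h$, the last possibly shorter.

Let $(u,u']$ be one of them, and let $\nu$ be the distribution proportional to the denominator in (2). By (10), $\sum_ie^{-\eta_r(X_i^u-\hat m^u)}\ge1/3$. Hence $\mu^u\le(1+1/K)\nu$ pointwise, and $D_2(\mu^u\|\nu)\le1/K$.

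Define
$$
\Psi_t=\sum_i\frac{e^{-2\eta_rX_i^t}}{\nu(i)}=W_t^2\,e^{D_2(\mu^t\|\nu)}.
$$
For $t\in(u,u']$, the definition (2) gives $\mathrm{mix}_{2\eta_r}(\pi_{r,h}^t,x^t)=\frac1{2\eta_r}\ln(\Psi_{t-1}/\Psi_t)$. By (5) and the triangle inequality,
$$
D_2(\mu^{u'}\|\nu)\ge\mathrm{hel}(\mu^{u'},\nu)\ge\tfrac12\mathrm{hel}(\mu^u,\mu^{u'})-1/K.
$$
Telescoping, we get

$$
\sum_{t\in(u,u']}\mathrm{mix}_{2\eta_r}(\pi_{r,h}^t,x^t)\le\frac1{\eta_r}\Big(\ln\frac{W_u}{W_{u'}}+\frac1K-\frac14\mathrm{hel}(\mu^u,\mu^{u'})\Big).
$$

Sum over the at most $K$ intervals, using $\ln(W_0/W_k)\le\ln n+\eta_r\min_iX_i^k$. Then average over $(r,h)$ with weights $\gamma_r/H$. Since $2\eta_r\le1/8$, inequality (4) and convexity of $c$ bound $c(\pi^t,x^t)$ by the averaged mix loss. The lemma follows because $\sum_r\gamma_r/\eta_r\le2B$ and $\gamma_r/\eta_r\ge B/H$ for every $r$. ∎

**Lemma B.2.** *The coordinator can sample exactly from $\pi^k$ by rejection. Each trial costs $\tilde O(s)$ bits and succeeds with probability $\Omega(1)$.*

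*Proof.* First draw $(r,h)$. Put $a_i=\eta_r(X_i^{k-1}-\hat m^{k-1})$ and $b_i=\eta_r(X_i^u-\hat m^u)$, so that the weight in (2) is $f_i=e^{-2a_i}/(e^{-b_i}+\zeta)$. Define $\hat a_i$ and $\hat b_i$ in the same way, with $\hat X$ in place of $X$. The coordinator knows these estimates.

Lemma 4.3 and (10) give $|\hat a_i-a_i|\le\epsilon(2+a_i)$. If $a_i\le2\ln(1/\zeta)$, this error is at most 1. Otherwise both $a_i$ and $\hat a_i$ are at least $\ln(1/\zeta)$. In either case, $e^{-\hat a_i}+\zeta$ is within a factor $e$ of $e^{-a_i}+\zeta$. The same holds for $b_i$. Therefore

$$
f_i\le\bar f_i:=e^3\frac{(e^{-\hat a_i}+\zeta)^2}{e^{-\hat b_i}+\zeta}\le2e^6(f_i+\zeta).
$$

An expert minimizing $X^{k-1}_i$ has $f_i\ge e^{-2\epsilon}/(e^\epsilon+1)\ge1/4$, and $n\zeta\le1/3$. So $\sum_i\bar f_i=O(\sum_if_i)$.

A trial proposes $i$ with probability proportional to $\bar f_i$, learns $X_i^{k-1}$ and $X_i^u$ exactly, and accepts with probability $f_i/\bar f_i$. ∎

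**Regret.** By Lemma 4.3, step 5 ends a phase only when $V^k>V^*$. For such a phase, the bound in Lemma B.1 is at most $\min_iX_i^k-2B\ln(en)$. Let $B'$ be the parameter of the last phase. The earlier parameters sum to $B'-16$, and the minima of the phases sum to at most $\min_iL_i/w$. Summing over all epochs,

$$
w\sum_kc(\pi^k,x^k)\le\min_iL_i+32w\ln(en).
$$

Apply Lemma 4.2, with its supermartingale stopped at the first failure of RECOVER. By (1), the regret is $O(R)$ with probability $1-2\delta$.

**Communication.** By (5), $\mathrm{hel}(\mu_r^u,\mu_r^{u'})\le\eta_r(u'-u)$, so $V^k\le2HK/B$. A phase with $B\ge K$ is therefore never ended by step 5. So there are $O(\log(2K))$ phases.

In a single epoch, steps 2–4 cost $\tilde O(ns)$ bits, because $U\le n$ in every call and there are at most $n$ refreshes. By the rule in step 5, these steps cost $\tilde O(s(k+n))$ bits in a phase of length $k$.

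With probability $1-\delta$, each of the $2K$ samples takes $O(\log(K/\delta))$ trials. The total is then $\tilde O(s(K+n))=\tilde O(ns+s/R)$. Finally, let the coordinator stop communicating if it ever exceeds this bound. That happens with probability $O(\delta)$. ∎

### B.6 A Direct Sum for Hidden Correlations

For $0<\rho\le1/2$ and $0\le\varepsilon\le1/2$, define a law $\mathcal D_{\rho,\varepsilon}$ on pairs of bits $(X,Z)$. Draw a uniform bit $Z$ and an independent $\theta\sim\mathrm{Bernoulli}(\rho)$.

- If $\theta=0$, then $X=0$ when $Z=0$, and $X$ is uniform when $Z=1$.
- If $\theta=1$, then $X\ne Z$ with probability $(1+\varepsilon)/2$.

Thus

$$
\Pr[X=1\mid Z=0]=\frac{\rho(1+\varepsilon)}2,\qquad \Pr[X=1\mid Z=1]=\frac{1-\rho\varepsilon}2. \tag{12}
$$

The next lemma gains a factor $\varepsilon^2$ because the correlation is weak. It gains a further factor $\rho$ because the players do not know which coordinates carry it.

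**Lemma B.3.** *Under $P$, let the pairs $(X_c,Z_c)$, for $c\in[n]\times[T]$, be independent with law $\mathcal D_{\rho,\varepsilon}$. Let $P^i$ be the same, except that row $i$ has law $\mathcal D_{\rho,0}$. Let $\Pi$ be a discrete random variable with $\Pr[\Pi=\omega\mid X=x,Z=z]=f_\omega(x)g_\omega(z)$ for nonnegative $f_\omega,g_\omega$. Then*
$$
\sum_{i=1}^nD(P_{\Pi Z}\|P^i_{\Pi Z})\le64\rho\varepsilon^2\,\mathbb H_P(\Pi).
$$

*Proof.* Order the coordinates, and put $W_c=(X_{<c},Z_{>c})$. All information quantities are under $P$.

**Step 1: Reduction to single coordinates.** Condition on the vector $\theta$ throughout this step. Let $S$ be the set of coordinates in row $i$ with $\theta_c=1$. Then $P^i$ replaces the law of each pair in $S$ by the product of its marginals. The chain rule gives

$$
\sum_{c\in S}I(X_c;Z_c)=D(P_{XZ\Pi}\|P^i_{XZ\Pi})=D(P_{\Pi Z}\|P^i_{\Pi Z})+\sum_c\mathbb E\,D\big(P_{X_c|X_{<c}Z\Pi}\,\big\|\,P^i_{X_c|X_{<c}Z\Pi}\big).
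$$

For $c\in S$, the probability $P^i(x_c\mid x_{<c},z,\omega)$ is proportional to
$$
\sum_{x_{>c}}f_\omega(x)\prod_{c'>c}P^i(x_{c'}\mid z_{c'}).
$$
So this conditional law depends only on $(W_c,\Pi)$. The $c$-th divergence is therefore at least $I(X_c;Z_{\le c}\mid W_c,\Pi)\ge I(X_c;Z_c\mid W_c,\Pi)$. Dropping the terms with $c\notin S$, we obtain

$$
D(P_{\Pi Z}\|P^i_{\Pi Z})\le\sum_{c\in S}\big[I(X_c;Z_c)-I(X_c;Z_c\mid W_c,\Pi)\big]. \tag{13}
$$

**Step 2: One coordinate.** Fix $c$, and condition on values of $W_c$ and $\theta_{-c}$. Use the signs $x=1-2X_c$ and $z=2Z_c-1$. The remaining inputs $X_{>c}$ and $Z_{<c}$ are independent of each other and of $(X_c,Z_c,\theta_c)$. Hence

$$
\Pr[\Pi=\omega\mid x,z]=q_\omega(1+\alpha_\omega x)(1+\beta_\omega z),
$$

where $q_\omega\ge0$ and $\alpha_\omega,\beta_\omega\in[-1,1]$ do not depend on $\theta_c$. These probabilities sum to one on each of the four inputs, so

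$$
\sum q=1,\qquad\sum q\alpha=\sum q\beta=\sum q\alpha\beta=0. \tag{14}
$$

Put $\Phi=\sum q(\alpha^2+\beta^2)$.

First suppose $\theta_c=1$. Then $(x,z)$ has law $(1+\varepsilon xz)/4$, and

$$
I(x;z)-I(x;z\mid\Pi)=\mathbb E\ln\frac{P(\Pi|x)P(\Pi|z)}{P(\Pi)P(\Pi|x,z)}=\mathbb E\ln\frac{(1+\varepsilon\beta_\Pi x)(1+\varepsilon\alpha_\Pi z)}{1+\varepsilon\alpha_\Pi\beta_\Pi}.
$$

Here $\mathbb E\ln(1+\varepsilon\alpha_\Pi\beta_\Pi)=D(P_\Pi\|q)\ge0$. By (14), $\mathbb E[\beta_\Pi x]=\sum q\beta(\alpha+\varepsilon\beta)=\varepsilon\sum q\beta^2$, and likewise $\mathbb E[\alpha_\Pi z]=\varepsilon\sum q\alpha^2$. Using $\ln(1+y)\le y$,

$$
I(x;z)-I(x;z\mid\Pi)\le\varepsilon^2\Phi\qquad(\theta_c=1). \tag{15}
$$

Next suppose $\theta_c=0$. With probability $1/2$ we have $z=1$, and then $x$ is uniform. So (6) gives $I(x;\Pi\mid z)\ge\frac14\sum q(1+\beta)\alpha^2$.

With probability $3/4$ we have $x=1$. The law of $z$ is then a mixture of the uniform law, with weight $2/3$, and a point mass. Mutual information is concave in the input law, so (6) gives $I(z;\Pi\mid x)\ge\frac14\sum q(1+\alpha)\beta^2$.

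For $\alpha,\beta\in[-1,1]$,

$$
(1+\beta)\alpha^2+(1+\alpha)\beta^2+\tfrac12\alpha\beta=\alpha^2+\beta^2+\alpha\beta\big(\alpha+\beta+\tfrac12\big)\ge\tfrac14(\alpha^2+\beta^2).
$$

Indeed, $\alpha+\beta+\frac12$ is always at least $-\frac32$, and it is at most $\frac32$ when $\alpha\beta<0$. So the product term is at least $-\frac32|\alpha\beta|$. Summing against $q$ and using (14),

$$
\Phi\le16\big[I(x;\Pi\mid z)+I(z;\Pi\mid x)\big]\qquad(\theta_c=0). \tag{16}
$$

**Step 3: Summation.** Let $\Phi_c$ be the average of $\Phi$ over $(W_c,\theta_{-c})$. Convexity of divergence, (13) and (15) give
$$
\sum_iD(P_{\Pi Z}\|P^i_{\Pi Z})\le\rho\varepsilon^2\sum_c\Phi_c.
$$
Since $\Pr[\theta_c=0]\ge1/2$, inequality (16) gives
$$
\Phi_c\le32\big[I(X_c;\Pi\mid X_{<c},Z_{\ge c},\theta)+I(Z_c;\Pi\mid X_{\le c},Z_{>c},\theta)\big].
$$
In the first term, $Z_{<c}$ is conditionally independent of $X_c$, so adding it to the conditioning cannot decrease the term. By the chain rule, the first terms sum to at most $I(X;\Pi\mid Z,\theta)\le\mathbb H(\Pi)$. The second terms are symmetric. ∎

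### B.7 Theorem 5.4

Let $C$ be the communication of the protocol. Increasing $\delta$ only weakens the hypothesis, so assume $\delta\ge1/3$. Put $\gamma=(1/2-\delta)/2$, and let $A$ be a large constant. Costs that are not specified below are zero. A broadcast lower bound also applies to message-passing protocols.

**Part (a).** Take $N=\Omega(1/R)$ disjoint windows of $\lceil ART\rceil$ days. Choose a window, a server $j$ and an expert $i\in\{1,2\}$ uniformly. During that window, server $j$ assigns cost 1 to every expert except $i$. The regret is never negative on these inputs.

Compare the run with the run on the all-zero input, using the same coins. With probability at least $1/2$, the all-zero run follows $i$ on at most half of the window. It contacts $j$ during the window with probability at most $C/(sN)$. If it does not, the two runs agree until the window ends.

So $\mathrm{Reg}\ge AR/2$ with probability at least $1/2-C/(sN)$. If $C\le\gamma sN$, this contradicts both forms of the guarantee.

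**Identifying an expert.** Let $\hat\imath$ be the expert followed most often. Suppose $P,P^1,\dots,P^n$ are input distributions with $P^i(\hat\imath=i)\ge1/2+\gamma$ for every $i$. Then
$$
\sum_i\big[P^i(\hat\imath=i)-P(\hat\imath=i)\big]\ge n(1/2+\gamma)-1\ge\gamma n.
$$
The transcript $\Pi$ and the coins determine $\hat\imath$. By Pinsker's inequality and Cauchy–Schwarz,

$$
\mathbb E_{\rm coins}\sum_iD(P_\Pi\|P^i_\Pi)\ge2\gamma^2n. \tag{17}
$$

Below we bound the divergences with all coins fixed, and then average over the coins.

The hypothesis of (17) holds if, under $P^i$, the days are i.i.d. and every other expert has mean cost exactly $g\ge AR$ above that of $i$. To see this, let $\phi$ be the fraction of days on which $i$ is not followed. Then $\mathrm{Reg}\ge g\phi+M$, where $M$ is an average of martingale differences with $\mathbb EM^2\le1/T\le R^2$. If $\hat\imath\ne i$, then $\phi\ge1/2$. Under the guarantee in expectation, this has probability at most $2/A$. Under the other guarantee, it has probability at most $\delta+(A/2-1)^{-2}$. Both are at most $1/2-\gamma$ for large $A$.

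**Part (b), two servers.** Use the distributions of Lemma B.3 with $\rho=1/2$. Server 1 holds the costs $2^{-1/p}X$ and server 2 holds $2^{-1/p}Z$. The aggregated cost of one coordinate is
$$
2^{-1/p}(X+Z)-(2^{1-1/p}-1)XZ.
$$
By (12), the marginals of $X$ and $Z$ do not depend on $\varepsilon$, and $\mathbb E[XZ]=(1-\rho\varepsilon)/4$. So the gap is $g=(2^{1-1/p}-1)\varepsilon/8$.

Since $p>1$, we may take $\varepsilon=\Theta(R)$ with $g=AR$. The broadcast transcript has the product form required by Lemma B.3. With (17), this gives $2\gamma^2n\le32\varepsilon^2C$, and hence $C=\Omega(n/R^2)$.

**Part (b), message-passing with $p>2$.** Let
$$
m=\min\{s,\lfloor(50AR)^{-p}\rfloor\},\qquad\rho=1/m,\qquad\varepsilon=25ARm^{1/p}\le1/2.
$$
For $p=\infty$, take $m=s$ and read $y^{1/p}$ as $\mathbf 1[y>0]$. If $m<100$, then $\kappa=O(1)$ and the two-server bound suffices. So assume $m\ge100$.

Draw a uniform $Z\in\{0,1\}^{n\times T}$, which is given to nobody. Draw $X^1,\dots,X^m$ independently given $Z$, so that each $(X^j,Z)$ has the law $P$ of Lemma B.3. Server $j\le m$ holds the costs $m^{-1/p}X^j$. Call this distribution $P$ as well, and obtain $P^i$ by setting $\varepsilon=0$ in row $i$ on all servers.

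We first bound the gap. Let $\varphi(u)=\mathbb E(\mathrm{Bin}(m,u)/m)^{1/p}$. For $Y\sim\mathrm{Bin}(m-1,u)$,
$$
\varphi'(u)=m^{1-1/p}\,\mathbb E\big[(Y+1)^{1/p}-Y^{1/p}\big].
$$
For $u\le1/m$, the expectation is at least $\Pr[Y=0]\ge1/e$. For $u\ge1/4$, it is at most $\mathbb E(Y+1)^{-1/2}\le(mu)^{-1/2}\le1/5$. By (12),

$$
g=\frac12\Big[\varphi\Big(\frac{1+\varepsilon}{2m}\Big)-\varphi\Big(\frac1{2m}\Big)\Big]-\frac12\Big[\varphi\Big(\frac12\Big)-\varphi\Big(\frac12-\frac\varepsilon{2m}\Big)\Big]\ge\frac{\varepsilon m^{-1/p}}4\Big(\frac1e-\frac15\Big)\ge AR.
$$

So (17) applies.

Next we split the divergence among the servers. Let $\Pi_j$ be the transcript of the channel to server $j$, including the day stamps. With coins fixed,
$$
\mathbf 1[\Pi=\omega]=\chi(\omega)\prod_{j\le m}f_j(\omega_j,X^j).
$$
Here $f_j$ indicates that the messages of server $j$ are consistent with its input, and $\chi$ does the same for the coordinator and the unused servers.

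Let $F_j(\omega_j,z)=\mathbb E_P[f_j(\omega_j,X^j)\mid Z=z]$, and define $F_j^i$ in the same way under $P^i$. The inputs are independent given $Z$, so

$$
D(P_\Pi\|P_\Pi^i)\le D(P_{\Pi Z}\|P_{\Pi Z}^i)=\sum_{j\le m}\mathbb E_P\ln\frac{F_j(\Pi_j,Z)}{F_j^i(\Pi_j,Z)}. \tag{18}
$$

Fix $j$, and average over the other servers' inputs under $P$. This gives $\Pr[\Pi_j=\omega_j\mid X^j,Z]=f_j(\omega_j,X^j)\,g_j(\omega_j,Z)$ for some nonnegative $g_j$. For this kernel, the $i$-th divergence in Lemma B.3 is exactly the $j$-th term of (18), because $g_j$ cancels in the likelihood ratio. Therefore
$$
\sum_iD(P_\Pi\|P_\Pi^i)\le\frac{64\varepsilon^2}m\sum_{j\le m}\mathbb H(\Pi_j).
$$

A bit string of expected length $y$ has entropy at most $2y+1$, since its length has entropy at most $y+1$. With (17), we get

$$
2\gamma^2n\le\frac{64\varepsilon^2}m(2C+m). \tag{19}
$$

Part (a) gives $m=O(C)$. Hence $C=\Omega(nm/\varepsilon^2)=\Omega(nm^{1-2/p}/R^2)=\Omega(n\kappa/R^2)$.

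**Part (c).** Put $\varepsilon=A\max\{R,\sqrt{(\ln n)/s}\}$, and first suppose $\varepsilon\le1/2$. Use the costs $l_{i,j}^t=(1-\sigma_{i,j})/(2s)$ on every day, where the $\sigma_{i,j}$ are independent signs. Under $P$ they are uniform. Under $P^i$, the signs in row $i$ have mean $\varepsilon$.

By Hoeffding's inequality, under $P^i$ expert $i$ beats all others by $\varepsilon/4$ with probability at least $1-\gamma$. On that event, $\hat\imath\ne i$ forces $\mathrm{Reg}\ge\varepsilon/8\ge AR/8$. The regret is never negative, so either guarantee gives $P^i(\hat\imath\ne i)\le\delta+\gamma$. Thus (17) applies.

Let $\alpha_{i,j}=\mathbb E_P[\sigma_{i,j}\mid\Pi]$. Under $P$, the servers' inputs remain independent given $\Pi$. Hence $P^i(\Pi)/P(\Pi)=\prod_j(1+\varepsilon\alpha_{i,j})$. Using $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, and then (6),
$$
\sum_iD(P_\Pi\|P_\Pi^i)\le\varepsilon^2\sum_{i,j}\mathbb E\alpha_{i,j}^2\le2\varepsilon^2\,\mathbb H(\Pi).
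$$
So $C=\Omega(n/\varepsilon^2)$, as required.

If $\varepsilon>1/2$, then $s=O(\log n)$, and it suffices to show $C=\Omega(n)$. Given sets $S_1,S_2\subseteq[n]$, give server $j\in\{1,2\}$ the costs $\frac12\mathbf 1[i\notin S_j]$ on every day. If the sets intersect, then $\hat\imath\in S_1\cap S_2$ with probability above $1/2$. Membership can be checked with $O(\log n)$ bits. Truncation and constant repetition give a bounded-error two-party protocol for disjointness with $O(C+\log n)$ bits. Any such protocol needs $\Omega(n)$ bits (Kalyanasundaram and Schnitger, 1992). Part (a) covers bounded $n$. ∎

### B.8 Theorem 5.5

Let $N=\lfloor(64R)^{-2}\rfloor$, and take $N$ consecutive windows of $z=\lfloor T/N\rfloor$ days. The remaining days have zero costs. Suppose for contradiction that the communication satisfies $C\le N\max\{n,s\}/200$.

**The adversary.** For window $b$, draw a uniform $\sigma^b\in\{\pm1\}^n$ and a uniform server $j_b$. On day $t$ of that window, let $\mathcal G_t$ consist of $\pi^1,\dots,\pi^t$ and the pairs $(\sigma^{b'},j_{b'})$ with $b'<b$. The adversary computes $\alpha^t=\mathbb E[\sigma^b\mid\mathcal G_t]$ and gives server $j_b$ the costs
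$$
l^t=\tfrac12\mathbf 1+\tfrac14(\sigma^b-\alpha^t)\in[0,1]^n.
$$
The other servers receive zero, so the aggregated cost is $l^t$ for every $p$. The definition is not circular, because the joint law of $\sigma^b$ and $\mathcal G_t$ depends only on the strategy before day $t$. Since $\mathbb E[l^t\mid\mathcal G_t]=\frac12\mathbf 1$, the coordinator and every expert have expected total cost $zN/2$.

**The corrections $\alpha^t$ are small.** Let $\Pi_b$ be the transcript of window $b$, and let $C_b$ be its expected length. Let $\mathcal H_b$ consist of all coins of the protocol and the earlier pairs $(\sigma^{b'},j_{b'})$. Put $\beta^b=\mathbb E[\sigma^b\mid\mathcal H_b,j_b,\Pi_b]$. These variables determine $\mathcal G_t$, so $\mathbb E\|\alpha^t\|^2\le\mathbb E\|\beta^b\|^2$. We bound the right side in two ways.

First, (6) gives $\mathbb E\|\beta^b\|^2\le2\mathbb H(\Pi_b\mid\mathcal H_b,j_b)\le2C_b$.

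Second, fix $\mathcal H_b$. Let $y$ be the number of distinct servers that would be contacted in window $b$ if all its costs were zero. The real run agrees with that run until $j_b$ is contacted, which happens with probability $y/s$. If $j_b$ is not contacted, then $\beta^b=0$. Averaged over $j_b$, the real run makes at least $y/2$ contacts. Hence $\mathbb E\|\beta^b\|^2\le2nC_b/s$.

Together, these bounds give

$$
\frac1n\mathbb E\|\alpha^t\|^2\le\frac{2C_b}{\max\{n,s\}}. \tag{20}
$$

Let $\mathcal F_b$ consist of the committed distributions and the pairs $(\sigma^{b'},j_{b'})$ through window $b$. For $t$ in that window, $\mathcal F_{b-1}\subseteq\mathcal G_t\subseteq\mathcal F_b$. So the window sums of $\alpha_i^t$ are martingale differences with respect to $(\mathcal F_b)$. Put $e_i=\sum_t\alpha_i^t$. By orthogonality, Cauchy–Schwarz and (20),
$$
\frac1n\sum_i\mathbb Ee_i^2\le\frac{2z^2C}{\max\{n,s\}}\le\frac{z^2N}{100}.
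$$
Let $i,i'$ be the two indices with the smallest values of $\mathbb Ee_i^2$. Then $\mathbb E|e_i-e_{i'}|\le z\sqrt N/5$.

**The regret is large.** We have
$$
4(L_i-L_{i'})=z\sum_b(\sigma_i^b-\sigma_{i'}^b)-(e_i-e_{i'}).
$$
By Khintchine's inequality, a sum of $2N$ independent uniform signs has mean absolute value at least $\sqrt{2N/3}$. Hence $\mathbb E|L_i-L_{i'}|\ge z\sqrt N/8$.

Let $Y=\sum_tl_{i_t}^t-\min\{L_i,L_{i'}\}$, so that $Y\le T\cdot\mathrm{Reg}$. Then
$$
\mathbb EY=\tfrac12\mathbb E|L_i-L_{i'}|\ge z\sqrt N/16\ge2RT.
$$
This contradicts the guarantee in expectation.

For the other guarantee, we bound the second moment. After subtracting $zN/2$, each of $L_i$, $L_{i'}$ and $\sum_t\langle\pi^t,l^t\rangle$ is a sum of $N$ martingale differences bounded by $z$. The sampling error $\sum_t(l_{i_t}^t-\langle\pi^t,l^t\rangle)$ has second moment at most $zN$. So $\mathbb EY^2=O(z^2N)$. By Cauchy–Schwarz,
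$$
\Pr[\mathrm{Reg}>R]\ge\Pr[Y>\mathbb EY/2]\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}=\Omega(1).
$$
Choosing $\delta_0$ below this absolute constant gives the contradiction. ∎

## C Comparison with Woodruff and Zhou (2026)

Theorem 1.3 of Woodruff and Zhou assumes that local costs are at most 1. It achieves expected regret $O(Rs^{1/p}\sqrt{\log n})$ using $\tilde O((n+s)\max\{1,s^{1-2/p}\}/R^2)$ bits with high probability. Dividing their costs by $s^{1/p}$ gives the entry in Table 2. Their inputs are then a special case of ours, in which no local cost exceeds $s^{-1/p}$.

**The case $p\le2$.** Theorem 5.1 has the same bit count as their theorem. It extends the result to all normalized inputs, to regret with high probability, and to strong adversaries. Against oblivious adversaries, Theorem 5.2 lowers $s/R^2$ to $s/R$. For sums, Theorem 5.3 also lowers $n/R^2$ to $ns$ when $s<R^{-2}$.

**The case $p>2$.** We remove the factor $s^{1-2/p}$ from the term in $s$, and we replace it by $\kappa$ in the term in $n$. For constant $R$ and finite $p$, the communication falls from $\tilde O((n+s)s^{1-2/p})$ to $\tilde O(n+s)$.

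The remaining factor cannot be removed, even on their restricted inputs. Suppose $s\ge100$ and $R$ is at most a small constant times $s^{-1/p}$. Our hard distribution then has $m=s$ and local costs in $\{0,s^{-1/p}\}$. Since $\varepsilon$ is small, (19) alone gives $C=\Omega(ns^{1-2/p}/R^2)$.
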